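# How Often Must an Access Point Change Its Prices? Sharp Thresholds in a Finite-Buffer Communication System

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper studies how often an Access Point (AP) with Markov demand and channel states must change its price list, or tariff, to earn nearly optimal profit with backlog at most $B$. We assume known statistics, binding capacity, finitely many transmission options without ties, and smooth nondegenerate optimal prices. Suppose one price per demand state is optimal for an unlimited buffer, and the net input has asymptotic variance $\sigma^2>0$. With at most $c\sigma^2/B^2$ tariff changes per slot, the least profit loss over all causal policies is $\Theta(B^{-1})$ for $c<8$, $\Theta(B^{-3/2})$ for $c=8$, and $\Theta(B^{-2})$ for $c>8$. Three tariffs suffice for a loss of $o(1/B)$ when $c\ge8$, while two tariffs lose $\Theta(1/B)$ for every fixed $c$. If instead one demand state needs two prices, the threshold is an explicit multiple of $1/B$, across which the loss falls from a constant to an exponentially small value.**

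Index Terms—**Pricing, Queueing, Dynamic Control, Switching Rate, Lyapunov Analysis, Lower Bounds**

## I. Introduction

In this paper, we study the access point (AP) model of Huang and Neely [1] when prices are costly to change. The AP sells admission to a queue and serves that queue over a time-varying link. A *tariff* lists one price for each demand state. Every new tariff has to be announced to the users, so the AP would like to keep each one for a long time. It must also keep its backlog at most $B$, and it earns less when it closes or lets the link idle. We ask how few tariff changes are compatible with nearly optimal profit.

Work in [1] shows that two prices per demand state are optimal when the buffer is unlimited. It also gives an algorithm that loses $O(\log B/B)$ with worst case backlog $B$, and [2] removes the logarithm from the corresponding average-backlog tradeoff. For curved objectives, the best tradeoff is an inverse square law, which goes back to [3], [4]. Two-level rules come within logarithmic factors of optimal in several such models [5], [6], [7]. Recently, Qu and Varma [8] attained loss $O(1/B^2)$ in an M/M/1 queue with an arrival rate that changes with every arrival and departure.

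Costs of switching have also been studied. Works [9], [10], [11] optimize a Brownian motion that switches among two or finitely many given drifts. Work in [12] renegotiates the service rate of a buffered source, and [13] limits price adjustments over a finite selling season.

These results leave our question open for two reasons: (1) The tradeoff results do not count price changes. (2) The Brownian results fix the set of drifts, whereas the AP chooses from a continuum of tariffs, on scales that depend on $B$.

Under the assumptions of Section III, we find the exact threshold. Suppose a single tariff is optimal for an unlimited buffer, and let $\sigma^2>0$ be the asymptotic variance of its net input. With at most $c\sigma^2/B^2$ changes per slot, for fixed $c$, the least loss is as follows.

| Tariffs allowed | $c<8$ | $c=8$ | $c>8$ |
|---|---|---|---|
| two | $\Theta(B^{-1})$ | $\Theta(B^{-1})$ | $\Theta(B^{-1})$ |
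| three | $\Theta(B^{-1})$ | $\Theta(B^{-3/2})$ | $O(B^{-2}\log B)$ |
| any number | $\Theta(B^{-1})$ | $\Theta(B^{-3/2})$ | $\Theta(B^{-2})$ |

Thus the inverse square law needs only one change in order $B^2$ slots. Just below the threshold, no policy improves on a fixed tariff by more than a constant factor. To our knowledge, the threshold and its critical exponent are new.

Several of our tools are classical. Lower bounds by verification functions are standard in drift control [11], [14]. Our Markov corrections are perturbed test functions [15]. Waiting for a barrier and then returning to an interior point is the control band idea of [16]. The main new ingredient is an explicit family of potentials, one for every real drift, any two of which differ by less than one.

In Section II we give the model, and in Section III the assumptions. Section IV states the main theorems and proves the lower bounds. Section V gives the matching algorithm. Section VI treats the case in which two prices are needed.

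## II. Network Model

### A. Arrival Model: Tariffs

Time is slotted. The pair $X(t)=(M(t),S(t))$ of demand and channel states is a finite irreducible Markov chain with stationary law $\pi$. After seeing $X(t)$, the AP chooses a tariff $\mathbf p(t)=(p_m(t))_{m\in\mathcal M}$ with entries in $[0,p_{max}]$. It also makes a business decision $Z(t)\in\{0,1\}$, where $0$ means closed. The price charged is $p_{M(t)}(t)$. With one demand state, a tariff is just a price.

The offered traffic is $R(t)\in[0,R_{max}]$, of which $Z(t)R(t)$ is admitted and paid for. Given the past and the current decisions, the law of $R(t)$ depends only on the current demand state $m$ and price $p$, and its mean is $F(m,p)$. The next state $X(t+1)$ is drawn from the chain independently of $R(t)$.

### B. Transmission Model

The AP pays $cost(t)\in\mathcal C$ and obtains the rate $\mu(t)=\Phi(cost(t),S(t))\in[0,\mu_{max}]$. A free link of fixed rate is included by letting $\mathcal C$ be a singleton.

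### C. Queueing Dynamics and other Notations

Starting from $U(0)=0$, the backlog obeys

$$U(t+1)=U(t)-\mu(t)+I(t)+Z(t)R(t),$$

where $I(t)=\max[\mu(t)-U(t),0]$ is the unused service. For a process $\xi$, write

$$\langle\xi\rangle=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\{\xi(\tau)\}.$$

Let $Profit^{opt}_{av}$ be the optimal profit with a stable, unlimited queue [1, Theorem 1]. A policy may be randomized and may use the whole history. Its *loss* and *repricing rate* are

$$Loss=\big\langle Profit^{opt}_{av}-Zp_MR+cost\big\rangle,\qquad \nu=\big\langle 1\{\mathbf p(t+1)\ne\mathbf p(t)\}\big\rangle .$$

Let $\Delta(B,\bar\nu)$ be the infimum of $Loss$ over policies with $\nu\le\bar\nu$ and $U(t)\le B$ almost surely for all $t$. Let $\Delta_k(B,\bar\nu)$ be the same infimum over policies that use at most $k$ tariffs. These tariffs may depend on $B$.

We write $\mathbb E_t$ for expectation given the history and the decisions of slot $t$. Positive constants $C,\kappa$ depend only on the model and may change between lines. We put $D=R_{max}+\mu_{max}$, and $B$ is always sufficiently large.

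## III. Discussion of Model

### A. Assumptions

We assume that there is a shadow price $\gamma>0$ with the following three properties.

**(A1)** Each $F(m,\cdot)$ is continuous, and $r_m(p)=(p-\gamma)F(m,p)$ has a positive maximum $r_m^*$. Every maximizer is interior, $F(m,\cdot)$ is $C^2$ near it, and $r_m''<0$ there.

**(A2)** The set $\mathcal C$ is finite. For each $s$, the function $\gamma\Phi(cost,s)-cost$ has a unique maximizer $cost_s$. Denote the maximum by $b_s^*$, and put $\mu_s=\Phi(cost_s,s)$.

Call a tariff *optimal* if each $p_m$ maximizes $r_m$. Define the nominal net input and the *drift* of a tariff by

$$N(t)=R(t)-\mu_{S(t)},\qquad d(\mathbf p)=\mathbb E_\pi\{F(M,p_M)-\mu_S\}.$$

**(A3)** One of the following holds.

- *One-price case.* There is a unique optimal tariff $\mathbf p^*$, and $d(\mathbf p^*)=0$. Under $\mathbf p^*$, the limit $\sigma^2=\lim_t t^{-1}\mathrm{Var}\sum_{\tau<t}N(\tau)$ is positive. The second moment of $R(t)$ is Lipschitz in the price.
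- *Two-price case.* There are exactly two optimal tariffs $\mathbf p^+$ and $\mathbf p^-$, with drifts $d_+>0$ and $-d_-<0$.

In either case, $Profit^{opt}_{av}=\mathbb E_\pi\{r_M^*+b_S^*\}$. Indeed, this value is an upper bound by weak duality, and a mixture of optimal tariffs with zero drift attains it in the static problem.

### B. Examples and Limitations

Both cases occur in [1]. The numerical values below are only illustrations.

- The example of [1, Section IV-C] is a two-price case, with $\gamma\approx0.753$, $d_+\approx2.31$ and $d_-\approx0.41$.
- The example of [1, Fig. 9], whose simulated prices keep fluctuating, is a one-price case with $\gamma\approx4.48$. With deterministic arrivals, $\sigma^2\approx7.0$, so the threshold is about $56/B^2$ changes per slot.

Unlike the algorithm of [1], ours uses the statistics of the system. We do not treat continuous cost sets or average backlog constraints. Closing and changing the transmission cost do not count as repricing, although the threshold $8$ is unchanged if closing does count (Section V-B).

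## IV. Characterizing the Minimum Loss

### A. The Repricing Threshold

***Theorem 1:*** (Repricing Threshold) Assume (A1), (A2) and the one-price case.

a) Uniformly over $0\le c\le8$,
$$\Delta(B,c\sigma^2/B^2)=\Theta\Big(\frac{8-c}{B}+\frac1{B^{3/2}}\Big).$$

b) For every fixed $c>8$, $\Delta(B,c\sigma^2/B^2)=\Theta(B^{-2})$.

***Theorem 2:*** (Three Tariffs) Under the same assumptions:

a) For every fixed $c\ge0$, $\Delta_2(B,c\sigma^2/B^2)=\Theta(1/B)$.

b) Theorem 1(a) holds with $\Delta_3$ in place of $\Delta$. For every fixed $c>8$, $\Delta_3(B,c\sigma^2/B^2)=O(B^{-2}\log B)$.

The number 8 has a simple origin. A driftless queue takes about $B^2/(4\sigma^2)$ slots to travel from $B/2$ to a boundary. Pushing it back and restoring $\mathbf p^*$ takes two changes. The difficulty is to show that no use of intermediate drifts does better.

This section proves the lower bounds. The upper bounds are proved in Section V.

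### B. Loss and Drift Estimates

Define

$$\ell(t)=\big[r_M^*-Zr_M(p_M)\big]+\big[b_S^*-\gamma\mu+cost\big]+\gamma I,$$

with all quantities evaluated at slot $t$. Each of the three terms is nonnegative and bounded. Also write

$$U(t+1)-U(t)=N(t)+J(t),\qquad J=I-(1-Z)R+\mu_S-\mu .$$

Let $\rho_m(\mathbf p)$ be the distance from $p_m$ to the set of maximizers of $r_m$, and let $\rho^2=\sum_m\rho_m^2$. By (A1) and compactness,

$$\kappa\rho_m^2\le r_m^*-r_m(p_m)\le C\rho_m^2. \tag{1}$$

For a function $f$ of the state, let $\Gamma f$ be the solution with $\pi$-mean zero of the Poisson equation

$$\mathbb E\{\Gamma f(X(t+1))\mid X(t)=x\}-\Gamma f(x)=\pi(f)-f(x).$$

Since the chain is finite and irreducible, $\Gamma$ is a well defined linear map.

***Lemma 1:*** Every policy with bounded backlog satisfies

$$Loss=\langle\ell\rangle,\qquad |J(t)|+\rho_{M(t)}(\mathbf p(t))^2\le C\ell(t),\qquad \langle\rho^2\rangle\le C(Loss+\nu).$$

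*Proof:* The conditional expected profit of slot $t$ equals $r_M^*+b_S^*-\ell+\gamma\mathbb E_t\{U(t+1)-U(t)\}$. Averaging gives the first claim.

If $Z=0$ or $cost\ne cost_S$, then $\ell\ge\kappa$, and the second claim follows from boundedness. Otherwise $J=I$, and it follows from (1).

For the third claim, put $f_{\mathbf p}(m,s)=\rho_m(\mathbf p)^2$. The process $\Gamma f_{\mathbf p(t)}(X(t))$ is bounded. With the tariff held fixed, its conditional drift is $\pi(f_{\mathbf p})-f_{\mathbf p}(X(t))\ge\kappa\rho^2-C\ell$. A tariff change alters it by at most $C$. Averaging completes the proof. ∎

For each tariff, define

$$\psi_{\mathbf p}=\Gamma\big[F(m,p_m)-\mu_s\big],\qquad q_{\mathbf p}(x)=\mathbb E\big\{\tfrac12N(t)^2+N(t)\psi_{\mathbf p}(X(t+1))\mid X(t)=x\big\},$$

where $N(t)$ is generated under $\mathbf p$. Put $\chi_{\mathbf p}=\Gamma q_{\mathbf p}$ and $v(\mathbf p)=2\pi(q_{\mathbf p})$. All of these are bounded uniformly in $\mathbf p$.

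In the one-price case, under $\mathbf p^*$, the variables $N(t)+\psi_{\mathbf p^*}(X(t+1))-\psi_{\mathbf p^*}(X(t))$ are martingale differences with stationary second moment $v(\mathbf p^*)$. Hence $v(\mathbf p^*)=\sigma^2$. The first two moments of $R$ differ from their values at $p_m^*$ by $O(\rho_m)$, so

$$|d(\mathbf p)|+|v(\mathbf p)-\sigma^2|\le C\rho(\mathbf p). \tag{2}$$

Let $h=2/B$ and $u=hU\in[0,2]$. For $W\in C^3[0,2]$, define

$$V_{\mathbf p,W}(U,x)=W(u)+h\psi_{\mathbf p}(x)W'(u)+h^2\chi_{\mathbf p}(x)W''(u).$$

Below, $\|\cdot\|$ is the supremum norm on $[0,2]$.

***Lemma 2:*** If the backlog stays in $[0,B]$ and $\mathbf p(t)=\mathbf p$, the conditional drift of $V_{\mathbf p,W}(U,X)$ over slot $t$ equals

$$h\big(d(\mathbf p)+\mathbb E_tJ\big)W'(u)+h^2\big(\tfrac12v(\mathbf p)+O(\mathbb E_t|J|)\big)W''(u)+O(h^3\|W'''\|). \tag{3}$$

*Proof:* Put $y=N+J$, and let a superscript $+$ denote evaluation at $X(t+1)$. By Taylor's theorem, the increment is

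$$hW'(u)\,(y+\psi^+-\psi)+h^2W''(u)\,(\tfrac12y^2+y\psi^++\chi^+-\chi)+O(h^3\|W'''\|).$$

With $N$ in place of $y$, the two brackets have means $d(\mathbf p)$ and $v(\mathbf p)/2$ by the Poisson equation. Restoring $J$ adds $J$ to the first bracket and $O(|J|)$ to the second. ∎

In the one-price case we will also use

$$Q(t)=(U-B/2)^2+2\psi_{\mathbf p^*}(X)(U-B/2)+2\chi_{\mathbf p^*}(X).$$

Here the same expansion has no cubic remainder. Under any tariff, it gives

$$\mathbb E_t\{Q(t+1)-Q(t)\}=\sigma^2+(2U-B)\big(F(M,p_M)-F(M,p^*_M)+\mathbb E_tJ\big)+O(\rho_M+\mathbb E_t|J|). \tag{4}$$

The next lemma reduces our lower bounds to a question about ordinary differential inequalities.

***Lemma 3:*** Consider the one-price case and a policy with $U\le B$. Suppose each tariff $\mathbf p$ that the policy uses is assigned a function $W_{\mathbf p}\in C^3[0,2]$. With $\theta=Bd(\mathbf p)/\sigma^2$, suppose that

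$$W_{\mathbf p}''+\theta W_{\mathbf p}'\le-r+K\theta^2/B,\qquad \|W_{\mathbf p}^{(i)}\|\le K(1+|\theta|)^{i-1}\quad(i=1,2,3),$$

and that $\|W_{\mathbf p}-W_{\mathbf p'}\|\le j$ for any two such tariffs. Then

$$\frac{2r\sigma^2}{B^2}\le j\nu+\frac{C_K}{B}\big(Loss+\nu+B^{-2}\big), \tag{5}$$

where $C_K$ depends only on $K$ and the model.

*Proof:* Consider the bounded process $V(t)=V_{\mathbf p(t),W_{\mathbf p(t)}}(U(t),X(t))$. By (2), $|\theta|\le CB\rho\le CB$. Also,

$$hdW'+\tfrac12h^2\sigma^2W''=\frac{2\sigma^2}{B^2}(W''+\theta W').$$

By (2), (3) and Lemma 1, the drift of $V$ with the tariff held fixed is therefore at most

$$-\frac{2r\sigma^2}{B^2}+C_K\Big(\frac\ell B+\frac{\rho(1+B\rho)}{B^2}+\frac{(1+B\rho)^2}{B^3}\Big)\le-\frac{2r\sigma^2}{B^2}+\frac{C_K}B\big(\ell+\rho^2+B^{-2}\big).$$

A tariff change raises $V$ by at most $j+C_K/B$. Average over time and apply Lemma 1. ∎

### C. A Potential for Every Drift

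***Lemma 4:*** There are absolute constants $\delta_0,K>0$ with the following property. For each $0<\delta\le\delta_0$, there is a family of smooth functions $(W_\theta)_{\theta\in\mathbb R}$ on $[0,2]$ such that

$$W_\theta''+\theta W_\theta'\le-4+28\delta^2\theta^2,\qquad \|W_\theta-W_{\theta'}\|\le1-\delta,$$

and $\|W_\theta^{(i)}\|\le K(1+|\theta|)^{i-1}$ for $i=1,2,3$.

*Proof:* We construct concave functions that satisfy:

- **(T1)** $W(0)\ge0$, $W(2)\ge0$, and $W\le2$.
- **(T2)** $W(1/2)\ge1+\delta$ and $W(3/2)\ge1+\delta$.
- **(T3)** $W(u)\le1-\delta+2u$ on $[0,1/2]$, and $W(u)\le1-\delta+2(2-u)$ on $[3/2,2]$.

Let $g(u)=(1+\delta)\min\{1,2u,2(2-u)\}$. Concavity and (T1)–(T3) give $g\le W\le g+1-\delta$. Any two such functions thus differ by at most $1-\delta$.

For $\theta<0$ we set $W_\theta(u)=W_{-\theta}(2-u)$, so only $\theta\ge0$ needs treatment. In Cases 1–3, $W$ is concave and solves $W''+\theta W'=-4$ exactly. In Cases 1 and 2, we verify (T1), and we verify (T2) and (T3) with $\delta=0$ and strict inequalities. Continuity and compactness then give a common $\delta_0\le1/100$ and the derivative bounds for those two cases.

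*Case 1: $0\le\theta\le3/2$.* Take

$$W(u)=\frac4\theta\Big[\frac{2(1-e^{-\theta u})}{1-e^{-2\theta}}-u\Big].$$

This extends smoothly to $\theta=0$ as $2u(2-u)$, for which the claims are immediate. Let $\theta>0$. We have $W(0)=W(2)=0$. The inequalities $\coth\theta-1/\theta\le\theta/3$ and $\log(\sinh\theta/\theta)\le\theta^2/6$ give

$$\max W=\frac4\theta\Big[\coth\theta-\frac1\theta+\frac1\theta\log\frac{\sinh\theta}\theta\Big]\le2.$$

For $0\le y\le1$,

$$W(1-y)-W(1+y)=\frac8\theta\Big[y-\frac{\sinh\theta y}{\sinh\theta}\Big]\ge0.$$

It therefore remains to show that $W(3/2)>1$ and $\max_u[W(u)-2u]<1$.

We have $W(3/2)=\frac2\theta(1-4/T)$, where $T=1+e^{\theta/2}+e^\theta+e^{3\theta/2}$. The exponential series gives $T\ge4+3\theta+\frac74\theta^2+\frac34\theta^3+\frac14\theta^4$. Hence

$$T(1-\theta/2)-4\ge\tfrac\theta8\,(8+2\theta-\theta^2-\theta^3-\theta^4).$$

The polynomial in parentheses is concave on $[0,3/2]$ and positive at both ends. This proves $W(3/2)>1$.

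Next, $W'(0)=4(1+\coth\theta-1/\theta)\le2+\zeta$, where $\zeta=2+4\theta/3$. Change variables to $z=W'-2$, using $W''=-4-\theta W'$. This gives

$$\max_u[W(u)-2u]\le\int_0^\zeta\frac{z\,dz}{4+2\theta+\theta z}\le\frac{\zeta^2}{8+4\theta+\theta\zeta}<1 .$$

The middle step is the midpoint bound for a concave integrand. The last step is equivalent to $\frac49\theta^2-\frac23\theta-4<0$, which holds on this range.

*Case 2: $3/2\le\theta\le50$.* Take

$$W(u)=\theta^{-2}\big[A(1-e^{-\theta u})-4\theta u\big],\qquad A=\theta^2+6\theta+\tfrac32 .$$

Then $W(0)=0$. Since $A'/A<1$, both $Ae^{-3\theta/2}$ and $Ae^{-2\theta}$ decrease in $\theta$. At $\theta=3/2$ they are less than $1.35$ and $0.64$, respectively. Hence

$$\theta^2(W(\tfrac32)-1)=\tfrac32-Ae^{-3\theta/2}>0,\qquad \theta^2W(2)=(\theta-1)^2+\tfrac12-Ae^{-2\theta}>0.$$

Also $\theta^2(W(\frac12)-1)=4\theta+\frac32-Ae^{-\theta/2}$. This is positive because $(4\theta+\frac32)(1+\frac\theta2)-A=\theta(\theta-\frac54)>0$.

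For the upper bounds, note that for every $k>0$,

$$\max_{z\in\mathbb R}\,[A(1-e^{-z})-kz]=A-k-k\log(A/k). \tag{6}$$

With $k=4$, this gives

$$\theta^2(2-W)\ge f(\theta):=\theta^2-6\theta+\tfrac52+4\log(A/4).$$

Since $A\ge12.75$, we have $f''=2-(8A+120)/A^2>0$. Moreover $f(2)>0.4$ and $f'(2)=2/7$. The tangent at $2$ shows that $f>0.4-1/7>0$ for $\theta\ge3/2$. Thus $W<2$.

With $k=2\theta+4\ge7$, we have $A=k^2/4+k-13/2$, and (6) gives

$$\theta^2(1+2u-W)\ge\tfrac{21}2-2k+k\log(A/k). \tag{7}$$

If $k\ge32$, then $A/k>8>e^2$, so the right side is positive. If $7\le k\le32$, then $A/k^2\ge0.26$, because this ratio is concave in $1/k$ and the bound holds at both ends. Using $\log x\ge2-e/x$, the right side of (7) is then at least $10.5-e/0.26>0$.

Finally, on $[3/2,2]$ we have $W(u)-1\le(7-4u)/\theta<2(2-u)$. The last inequality is linear in $u$ and holds at both endpoints.

*Case 3: $50<\theta\le1/(2\delta)$.* Take

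$$W(u)=1+\frac{7-4u-50e^{-\theta u}}\theta .$$

Condition (T1) and the derivative bounds are immediate. Both values in (T2) are at least $1+1/(2\theta)\ge1+\delta$. Since $50e^{-z}+2z\ge2+2\log25>8$, we get $W\le1-1/\theta+2u$. Also $W\le1-1/\theta+4(2-u)/\theta$. This proves (T3).

*Case 4: $\theta>1/(2\delta)$.* Take $W(u)=1-\delta+3\delta u(2-u)$. Conditions (T1)–(T3) and the derivative bounds hold by inspection. Since $2\delta\theta>1$,

$$W''+\theta W'\le6\delta\theta\le12\delta^2\theta^2\le-4+28\delta^2\theta^2.\qquad∎$$

### D. Proof of the Lower Bounds

*Proof:* (Lower bounds in Theorem 1) Apply Lemma 3 to the family of Lemma 4 with $\delta=B^{-1/2}$. Then $r=4$ and $j=1-B^{-1/2}$. If $\nu\le c\sigma^2/B^2$ with $c\le8$, inequality (5) gives

$$CB\cdot Loss\ge\sigma^2\big(8-c+cB^{-1/2}\big)-C/B .$$

The quantity in parentheses is at least $\max\{8-c,\,8B^{-1/2}\}$. This proves the lower bound in (a), and hence also the one for $\Delta_3$.

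Part (b) uses the usual inverse square argument [3], [4]. By Lemma 1 and the boundedness of $\ell$, we have $\rho_M+|J|\le C\sqrt\ell$. Averaging (4) gives $\sigma^2\le CB\langle\sqrt\ell\rangle\le CB\sqrt{Loss}$, whatever the repricing rate. ∎

*Proof:* (Lower bound in Theorem 2(a)) Let the two tariffs have scaled drifts $\theta_1\ge\theta_2$, and put $L=c+1$. There are three cases.

(i) If $\theta_1\le L$, assign $W(u)=-e^{-(L+1)u}$ to both tariffs. Lemma 3 applies with $r=(L+1)e^{-2(L+1)}$ and $j=0$.

(ii) If $\theta_2\ge-L$, use the mirror image of this function.

(iii) Otherwise, assign $1-u$ to the first tariff and $u-1$ to the second. Lemma 3 applies with $r=L$ and $j=2$.

In every case, $2r-jc$ is positive, and both it and $K$ depend only on $c$. Inequality (5) now gives $Loss=\Omega(1/B)$. ∎

## V. Achieving the Minimum Loss

We remain in the one-price case. The first order condition for $p_m^*$ gives

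$$\partial_pF(m,p_m^*)=-\frac{F(m,p_m^*)}{p_m^*-\gamma}\ne0.$$

Thus, for small $|d|$, changing one entry of $\mathbf p^*$ gives a tariff $\mathbf p[d]$ with drift exactly $d$ and with $\rho=O(|d|)$.

The *Hold-and-Push Algorithm* (HPA) has a margin $w\ge D$ and drifts $0<d_0<\dots<d_n$.

**Admission Control:** Close exactly when $U(t)>B-R_{max}$. This ensures $U\le B$.

**Cost/Transmission:** Always pay $cost_{S(t)}$.

**Pricing:** Alternate between the following two phases.

- *Hold.* Post $\mathbf p^*$ until $U\le w$ or $U\ge B-w$.
- *Push.* If $U\le w$, start at level $0$. At level $i$, post $\mathbf p[d_i]$. If $i<n$, move to level $i+1$ when $U\le w2^{-i-1}$. Return to holding when $U\ge B/2$. If the hold ended with $U\ge B-w$, use the same rule with $B-U$ in place of $U$ and $\mathbf p[-d_i]$ in place of $\mathbf p[d_i]$.

With $n=0$, the algorithm uses three tariffs: a regular tariff, a discount and a surcharge.

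### A. Performance Results

***Theorem 3:*** Assume (A1), (A2) and the one-price case.

a) The fixed tariff $\mathbf p^*$, with the above admission and transmission rules, has $\nu=0$ and $Loss=O(1/B)$.

b) With $n=0$, $w=D$ and $d_0=B^{-1/2}$, HPA has $\nu\le8\sigma^2/B^2$ and $Loss=O(B^{-3/2})$.

c) For fixed $c>8$, there are parameters with $n=0$ for which $\nu\le c\sigma^2/B^2$ and $Loss=O(B^{-2}\log B)$.

d) For fixed $c>8$, there are parameters for which $\nu\le c\sigma^2/B^2$ and $Loss=O(B^{-2})$.

For $c\le8$, choose policy (b) at time zero with probability $c/8$, and choose policy (a) otherwise. This mixture and Theorem 3 give all the upper bounds in Theorems 1 and 2.

### B. Proof of Performance

Under the admission and transmission rules above, $J$ is nonzero only near a boundary. It equals $I\ge0$ when $U<\mu_{max}$, and it equals $-R$ when $U>B-R_{max}$. For the tariffs we use, $F(m,p_m)\ge\kappa$ in every state, so a closed slot has $\mathbb E_t|J|\ge\kappa$. Together with (1), this gives

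$$\ell\le C(\rho^2+\mathbb E_t|J|). \tag{8}$$

***Lemma 5:*** Under these rules, post a tariff with drift $d>0$ and $\min_mF(m,p_m)\ge\kappa$, starting from backlog $U_0$. Let $\tau$ be a stopping time no later than the first time $U\ge B-D$. Put $G=\mathbb E\sum_{t<\tau}|J(t)|$. Then

$$G\le\frac Cd\,e^{-\kappa dU_0},\qquad \Pr\Big\{\min_{t\le\tau}U(t)\le U_0-z\Big\}\le Ce^{-\kappa dz}, \tag{9}$$

$$d\,\mathbb E\tau=\mathbb EU(\tau)-U_0-G+O(1),\qquad \mathbb E\sum_{t<\tau}\ell(t)\le C\Big(\frac{\rho^2B}d+G\Big). \tag{10}$$

The same statements hold for drift $-d$, with $B-U$ in place of $U$. The lemma applies in both cases of (A3).

*Proof:* Let $Y=U+\psi_{\mathbf p}(X)$. Before $\tau$, its increment is $\xi+|J|$, where $|\xi|\le C$ and $\mathbb E_t\xi=d$. Put $\alpha=\kappa d$ with $\kappa$ small. Then

$$\mathbb E_te^{-\alpha\xi}\le1-\alpha d+C\alpha^2\le1.$$

When $J\ne0$, we have $Y+\xi=O(1)$, so $e^{-\alpha(Y+\xi)}(1-e^{-\alpha|J|})\ge\alpha|J|/C$. Hence

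$$e^{-\alpha Y(t)}+\frac\alpha C\sum_{s<t}|J(s)|,$$

stopped at $\tau$, is a nonnegative supermartingale. Optional stopping and the maximal inequality give (9).

The stopped process $Y(t)-dt-\sum_{s<t}|J(s)|$ is a martingale. Evaluate it at $\min(\tau,t)$ and let $t\to\infty$. This gives $\mathbb E\tau\le CB/d$ and the first part of (10). The second part follows from (8).

For drift $-d$, repeat the argument with $Y=B-U-\psi_{\mathbf p}(X)$. ∎

*Proof:* (Theorem 3) For (a), equation (4) bounds the drift of $Q$ by $\sigma^2-(B-C)\mathbb E_t|J|$. Thus $\langle|J|\rangle=O(1/B)$, and (8) gives the claim.

For the other parts, call a hold followed by a push a *cycle*. The initial push from $U=0$ does not affect time averages. A hold starts within $D$ of $B/2$ and has $J=\ell=0$ throughout. During a hold, $Q(t)-\sigma^2t$ is a martingale by (4). Hence

$$\mathbb E\{\text{length of a hold}\mid\text{past}\}=\frac{(B/2-w)^2}{\sigma^2}+O(B). \tag{11}$$

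We use the following form of the renewal argument. Suppose that, given the past, each cycle has mean length at least $T$ and accumulates a nonnegative quantity of mean at most $H$. Then the time average of that quantity is at most $H/T$.

To see this, note that the martingales above bound the expected remaining length of a cycle by a constant depending on $B$, from any state. So the cycles that start before $t$ have expected total length at most $t+O_B(1)$. Conditioning at the start of each cycle bounds their expected number by $(t+O_B(1))/T$. It bounds their expected total quantity by $H$ times that number.

*Part (b).* By (9), a push has $G=O(\sqrt B)$. By (10), its mean length is at least $B^{3/2}/3$. This exceeds the $O(B)$ error in (11), so a cycle has mean length at least $B^2/(4\sigma^2)$. Each cycle has two changes, which gives $\nu\le8\sigma^2/B^2$. Its mean loss is $O(d_0B+1/d_0)=O(\sqrt B)$, which gives $Loss=O(B^{-3/2})$.

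For (c) and (d), set $w=\eta B$, where $\eta\in(0,1/4)$ is fixed so that

$$\frac{2+\eta}{(1/2-\eta)^2}<c.$$

By (11), the constraint on $\nu$ holds if a cycle has at most $2+\eta$ changes on average.

*Part (c).* Take $d_0=K\log B/B$, with $K$ so large that (9) gives $G=o(1)$. A cycle has two changes and mean loss $O(\log B)$.

*Part (d).* Take $d_i=K3^i/w$, and let $n$ be the first index with $d_n\ge B^{-1/2}$. Then $d_n\le3B^{-1/2}$ and $w2^{-n}\to\infty$. In an upward push, level $i$ starts with $U\ge w2^{-i}-D$. By (9), the probability $P_{i+1}$ of reaching level $i+1$ satisfies

$$P_{i+1}\le C\exp\big(-\kappa K(3/2)^i\big).$$

The same bound holds for a downward push. Fix $K$ so large that $\sum_{i\ge1}P_i\le\eta$. The mean number of changes in a cycle is then at most $2+\eta$.

At levels $i<n$ we have $J=0$. At level $n$ we have $G\le C/d_n\le Cd_nB$. By (10), the mean loss at any level $i$, given that it is reached, is therefore at most $Cd_iB=CK3^i/\eta$. With $P_0=1$, the mean loss of a cycle is at most

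$$\frac{CK}\eta\sum_{i\ge0}3^iP_i=O(1).$$

Dividing by (11) completes the proof. ∎

In (c), the expected number of closed slots per cycle is $O(G)=o(1)$. So a loss of $o(1/B)$ remains achievable for every $c>8$ even if each closing and reopening counts as a price change.

## VI. When Two Prices Are Necessary

We now turn to the situation emphasized in [1], in which optimal profit requires time sharing between two prices. Both optimal tariffs then have nonzero drift. The queue crosses the buffer in order $B$ slots, and the threshold is correspondingly larger.

***Theorem 4:*** Assume (A1), (A2) and the two-price case. Let

$$c^*=\frac{2d_+d_-}{d_++d_-}.$$

a) For fixed $0\le c<c^*$, $\Delta(B,c/B)=\Theta(1)$.

b) For fixed $c>c^*$, $\Delta_2(B,c/B)\le e^{-\Omega(B)}$.

*Proof:* (a) Assign $W(u)=(1-u)/d_+$ to the tariffs that are closer to $\mathbf p^+$ than to $\mathbf p^-$. Assign $W(u)=(u-1)/d_-$ to the others. In both cases $d(\mathbf p)W'\le-1+C\rho$. The two functions differ by at most $1/d_++1/d_-=2/c^*$. Averaging (3) as in Lemma 3 gives

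$$\frac2B\le\Big(\frac2{c^*}+\frac CB\Big)\nu+\frac CB\big(\langle\rho\rangle+Loss\big).$$

If $\nu\le c/B$, then Lemma 1 and Jensen's inequality yield

$$1-c/c^*\le C\sqrt{Loss+1/B}.$$

Hence the loss is bounded away from zero. It is also bounded above, since $\ell$ is bounded.

(b) Choose $\eta\in(0,1/4)$ with $c^*/(1-2\eta)<c$, and use the admission and transmission rules of HPA. Post $\mathbf p^+$ until $U\ge(1-\eta)B$, then post $\mathbf p^-$ until $U\le\eta B$, and repeat.

Both tariffs have $\rho=0$. By Lemma 5, a cycle has mean loss at most $Ce^{-\kappa\eta B}$ and mean length at least $2(1-2\eta)B/c^*-O(1)$. Each cycle has two changes. The renewal argument of Section V-B gives $\nu\le c/B$ and the stated loss. ∎

For the example of [1, Section IV-C], the threshold is about $0.70/B$ changes per slot.
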